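\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bbm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\title{Backpropagation through {ReLU} neural differential equations -- convergence and optimal orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural ordinary and stochastic differential equations are commonly trained by backpropagating through a numerical solver. With ReLU activations, the resulting gradient can fail to approach the true one as the step size tends to zero. For the Euler--Maruyama scheme we show that this failure is confined to a null set of parameters, and we determine the worst-case order of convergence. Up to an arbitrarily small loss, the order is $1/2$ for ordinary differential equations and for additive noise, $1/4$ for smooth diffusion coefficients, and $1/6$ if the diffusion coefficient contains ReLU neurons. We assume neither ellipticity nor transversality, and the initial value need not have a density. None of the three orders can be improved, even for the bias of the gradient.
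\end{abstract}

\section{Introduction}
Differential equations whose coefficients are neural networks are a standard model class in machine learning \cite{chen,li,kidger}. They are often trained by discretizing the equation and applying backpropagation to the discrete scheme. This raises the question of whether, and how fast, the computed gradient approaches the gradient of the continuous model.

For smooth coefficients the answer is classical. Backpropagation evaluates the Euler scheme of the sensitivity equation, and the usual error analysis applies \cite{kloeden,kunita}. Convergence results for gradients of smooth neural differential equations can be found in \cite{li,archibald,gao}. For ReLU networks the sensitivity equation has discontinuous coefficients and this analysis breaks down. Kidger \cite{kidger} points out the resulting gap: the theory requires continuous differentiability, yet ReLU networks are used successfully in practice.

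Several results come close. Automatic differentiation of a fixed ReLU program is correct almost everywhere \cite{berner,bolte,lee}, which settles each step size separately but not the limit. Bolte, Pauwels and Vaiter \cite{vaiter} pass to the limit for contractive fixed-point iterations. Marx and Pauwels \cite{marx} justify the continuous sensitivity and adjoint equations for nonsmooth ordinary differential equations (ODEs). Bouleau and Hirsch \cite{bouleau} differentiate Lipschitz stochastic differential equations (SDEs) at almost every initial value. These last two works concern the exact flow. Rates for Euler schemes with discontinuous coefficients, such as \cite{dareiotis}, rely on nondegenerate noise. To our knowledge, no rate for the gradient was known without a nondegeneracy condition, even for ODEs.

We will prove such rates and show that they are optimal. The difficulty is that a neuron can stay at or near its kink for a positive amount of time, with positive probability, for an open set of parameters. The solver then keeps misjudging whether the neuron is active. Each such mistake, however, is multiplied by the parameter derivative of the neuron's input. We show that this derivative carries little energy near the kink, because the solution has strictly more than one derivative in the parameters. The same holds for the scheme, uniformly in the number of steps.

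Section~III identifies the limiting derivative. Sections~IV and~V establish regularity in the parameters and in time, the former using a theorem of Bourdaud and Meyer \cite{bourdaud}. In Section~VI we combine them to obtain the main result, Theorem~\ref{thm:main}. Section~VII contains the matching lower bounds, and Section~VIII discusses the adjoint method and the scope of the results.

\section{Setting}
A \emph{network} is a map $F(t,x,\theta)$ of time $t\in[0,T]$, state $x\in\R^d$ and parameter $\theta\in\R^p$. It is given by $z_0=x$,
\begin{equation}\label{eq:net}
u_\ell=A_\ell(t,\theta)z_{\ell-1}+b_\ell(t,\theta),\qquad z_\ell=\varrho_\ell(u_\ell),
\end{equation}
and $F=u_L$. The map $\varrho_\ell$ acts componentwise. Each neuron uses either $\ReLU(u)=u^+$ or a \emph{smooth} activation, by which we mean a $C^2$ function with bounded first and second derivatives. The identity, $\tanh$ and softplus are examples. The components of the $u_\ell$ are called \emph{pre-activations}, and the entries of the $A_\ell$ and $b_\ell$ are called \emph{weights}.

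All results are local in $\theta$. We fix a unit cube $Q\subset\R^p$ with sides parallel to the axes, and the concentric cube $Q'$ of side length $3$. We assume that on $[0,T]\times Q'$ every weight $\alpha$ is $C^2$ in $\theta$ and satisfies
\begin{gather}
|\alpha|+|D_\theta\alpha|+|D^2_\theta\alpha|\le B,\label{eq:W1}\\
|(\alpha,D_\theta\alpha)(t,\theta)-(\alpha,D_\theta\alpha)(s,\theta)|\le w(t)-w(s)\label{eq:W2}
\end{gather}
for $s\le t$, where $w\colon[0,T]\to[0,B]$ is nondecreasing and right-continuous. This covers the usual case in which the weights are the coordinates of $\theta$. It also covers frozen or tied weights, Lipschitz time embeddings, and weights that are piecewise constant in time.

Let $W^1,\dots,W^m$ be independent Brownian motions on a filtered probability space satisfying the usual conditions, and put $W^0_t=t$. Let $\xi$ be an initial value that is measurable at time zero and has moments of all orders. It may be deterministic. For networks $F_0,\dots,F_m$ with values in $\R^d$ consider
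\begin{equation}\label{eq:sde}
X_t=\xi+\sum_{j=0}^m\int_0^tF_j(s,X_s,\theta)\,dW^j_s .
\end{equation}
We distinguish three cases and assign an exponent $\gamma$ to each.
\begin{itemize}
\item \emph{General case}, $\gamma=1/6$: no further assumption.
\item \emph{Smooth case}, $\gamma=1/4$: the diffusion networks $F_1,\dots,F_m$ contain no ReLU neuron.
\item \emph{Additive case}, $\gamma=1/2$: in addition, they do not depend on $x$ and are $B$-Lipschitz in $t$. This includes ODEs.
\end{itemize}
The drift $F_0$ is an arbitrary network in all three cases.

It suffices to treat one partial derivative, so we fix a coordinate $i$ and write $\partial=\partial/\partial\theta_i$. Let $H=0$ on $(-\infty,0)$ and $H=1$ on $(0,\infty)$, with any fixed value $H(0)\in[0,1]$, and read $\ReLU'$ as $H$. Given $v\in\R^d$, formal differentiation of \eqref{eq:net} yields $\dot z_0=v$ and
\begin{equation}\label{eq:tangent}
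\begin{split}
\dot u_\ell&=A_\ell\dot z_{\ell-1}+(\partial A_\ell)z_{\ell-1}+\partial b_\ell,\\
\dot z_\ell&=\varrho_\ell'(u_\ell)\dot u_\ell .
\end{split}
\end{equation}
We set $\dot F(t,x;v)=\dot u_L$, and from now on usually omit $\theta$. This map is affine in $v$ with bounded linear part. The \emph{sensitivity equation}
\begin{equation}\label{eq:sens}
J_t=\sum_{j=0}^m\int_0^t\dot F_j(s,X_s;J_s)\,dW^j_s
\end{equation}
is therefore a linear SDE and has a unique solution for every $\theta$.

Let $\pi=\{0=t_0<\dots<t_N=T\}$ be a deterministic partition with mesh $|\pi|\le h\le1$. Write $\Delta_kW^j=W^j_{t_{k+1}}-W^j_{t_k}$, and $\eta(s)=t_k$ for $s\in[t_k,t_{k+1})$. The Euler--Maruyama scheme and its formal derivative start from $X^\pi_0=\xi$, $J^\pi_0=0$ and obey
\begin{align}
X^\pi_{t_{k+1}}&=X^\pi_{t_k}+\sum_{j=0}^mF_j(t_k,X^\pi_{t_k})\Delta_kW^j,\label{eq:euler}\\
J^\pi_{t_{k+1}}&=J^\pi_{t_k}+\sum_{j=0}^m\dot F_j(t_k,X^\pi_{t_k};J^\pi_{t_k})\Delta_kW^j.\label{eq:bp}
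\end{align}
Backpropagation multiplies the same matrices in reverse order. For a loss $f(X_T^\pi)$ it thus returns the partial derivative
\begin{equation}
g^\pi=\langle\nabla f(X^\pi_T),J^\pi_T\rangle .
\end{equation}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Constants $C$ depend only on $T$, $B$, the dimensions and activations, the moments of $\xi$, and the exponents in use. They never depend on $\theta$, $\pi$ or $h$. Put $\Xi=1+\sup_t|X_t|+\sup_t|J_t|$. The usual arguments based on the Burkholder--Davis--Gundy and Gronwall inequalities \cite{kloeden,kunita} give, for every $2\le q<\infty$,
\begin{gather}
\|\Xi\|_q+\big\|\max_k(|X^\pi_{t_k}|+|J^\pi_{t_k}|)\big\|_q\le C,\label{eq:mom}\\
\|X_t-X_s\|_q+\|J_t-J_s\|_q\le C|t-s|^{1/2},\label{eq:time}\\
\big\|\sup_t|X_t(\theta)-X_t(\theta')|\big\|_q\le C|\theta-\theta'|,\label{eq:lip}\\
\big\|\max_k|X^\pi_{t_k}-X_{t_k}|\big\|_q\le Ch^{1/2}.\label{eq:strong}
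\end{gather}
These use only Lipschitz and linear growth bounds. In \eqref{eq:strong} the time dependence of the weights enters through
\begin{equation}\label{eq:w}
\int_0^T\big(w(s)-w(\eta(s))\big)^2ds\le B^2h .
\end{equation}
We choose a version of $X$ that is continuous in $(t,\theta)$, which exists by Kolmogorov's criterion, and a jointly measurable version of $J$ (see \cite[Ch.~IV]{protter}).

The analogue of \eqref{eq:strong} for $J^\pi$ is false. Let $Y_0=Z_0=0$ and consider the ODE
\begin{equation}\label{eq:counter}
\begin{aligned}
Y'&=2t-1&&\text{on }[0,1),\\
Z'&=\ReLU(\theta-Y)-\ReLU(\theta+Y)&&\text{on }[1,2].
\end{aligned}
\end{equation}
Here and in later examples, a component is constant whenever no equation is given for it. Since $Y_1=0$, we have $Z_2=0$ for all $\theta$. With uniform steps $h=1/n$ the scheme gives $Y_1^\pi=-h$. At $\theta=0$ backpropagation therefore returns $1$ as the derivative of $Z_2$, for every $n$. This happens although no neuron of the scheme is evaluated at its kink on $[1,2]$.

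\section{Derivative of the solution}
We first check that $J$ is the right target. The following chain rule, and its proof by level sets, is that of \cite[Thm.~III.1]{berner}, applied to a Sobolev inner function.

\begin{lemma}\label{lem:chain}
Let $O\subset Q'$ be a cube or a segment in direction $e_i$, and let $x\in H^1(O;\R^d)$. Then $\theta\mapsto F(t,x(\theta),\theta)$ belongs to $H^1(O)$, and almost everywhere
\begin{equation}
\partial\big[F(t,x(\theta),\theta)\big]=\dot F(t,x(\theta);\partial x(\theta)).
\end{equation}
The same holds for every pre-activation.
\end{lemma}
\begin{proof}
For scalar $u\in H^1(O)$ we have $u^+\in H^1(O)$ with $\partial u^+=\1_{\{u>0\}}\partial u$, and $\partial u=0$ almost everywhere on each level set of $u$ \cite[Thm.~4.4]{evans}. Hence $\partial u^+=H(u)\partial u$ almost everywhere. Smooth activations and multiplication by weights obey the usual rules. Induction over the layers gives \eqref{eq:tangent}.
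\end{proof}

\begin{theorem}\label{thm:der}
For every $t$, the difference quotients $n(X_t(\theta+e_i/n)-X_t(\theta))$ converge to $J_t$ in $L^2(\Omega\times Q)$. For almost every $\theta\in Q$, the map $X_t$ is almost surely differentiable at $\theta$, with $\partial X_t=J_t$.
\end{theorem}
\begin{proof}
By \eqref{eq:lip}, Fatou's lemma and the difference quotient criterion, $\E\|X_t\|^q_{W^{1,q}(Q')}\le C$ for all $q\ge2$. Taking $q>p$ shows that, almost surely, the continuous map $X_t$ is differentiable almost everywhere. Let $\hat J_t(\theta)$ be the limit of the difference quotients where it exists, and zero elsewhere. This process is predictable, jointly measurable, and represents $\partial X_t$.

By Lemma~\ref{lem:chain}, the difference quotients of $F_j(s,X_s(\theta),\theta)$ converge in $L^2(Q)$ to $\dot F_j(s,X_s;\hat J_s)$. Their norms are bounded by the $L^2(Q')$ norm of this limit. By dominated convergence they also converge in $L^2([0,T]\times\Omega\times Q)$. Now take difference quotients in \eqref{eq:sde}. By It\^o's isometry they converge in $L^2(\Omega\times Q)$ to
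\begin{equation*}
\tilde J_t=\sum_{j=0}^m\int_0^t\dot F_j(s,X_s;\hat J_s)\,dW^j_s .
\end{equation*}
Thus $\hat J_t=\tilde J_t$ almost everywhere on $\Omega\times Q$, for every $t$. By Fubini's theorem, $\tilde J$ solves \eqref{eq:sens} for almost every $\theta$. Uniqueness gives $\tilde J=J$.
\end{proof}

The next estimate describes the effect of evaluating \eqref{eq:tangent} at a perturbed point. It is a quantitative form of the stability argument in \cite[Lem.~III.3]{berner}. What matters is that a changed value of $H$ is multiplied by the \emph{unperturbed} derivative.

\begin{lemma}\label{lem:stab}
Let $D=|x-y|+|w(t)-w(s)|(1+|x|)$. Then
\begin{multline}
|\dot F(s,y;v)-\dot F(t,x;v)|\le CD(1+|x|+|v|)\\
+C\sum_u\big|H(u(s,y))-H(u(t,x))\big|\,|\dot u(t,x;v)|,
\end{multline}
where $u$ runs over the pre-activations of the ReLU neurons of $F$.
\end{lemma}
\begin{proof}
Let plain symbols refer to $(t,x;v)$, and let $[\,\cdot\,]$ denote the value at $(s,y;v)$ minus the value at $(t,x;v)$. Induction over the layers gives $|z_\ell|\le C(1+|x|)$ as well as
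\begin{equation*}
|[u_\ell]|+|[z_\ell]|\le CD,\qquad|\dot u_\ell|+|\dot z_\ell|\le C(1+|x|+|v|).
\end{equation*}
By \eqref{eq:W1}, \eqref{eq:W2} and \eqref{eq:tangent},
\begin{align*}
|[\dot u_\ell]|&\le C|[\dot z_{\ell-1}]|+CD(1+|x|+|v|),\\
[\dot z_\ell]&=\varrho_\ell'(u_\ell(s,y))\,[\dot u_\ell]+[\varrho_\ell'(u_\ell)]\,\dot u_\ell .
\end{align*}
All $\varrho_\ell'$ are bounded, and $|[\varrho'(u)]|\le CD$ for a smooth neuron. Since $[\dot z_0]=0$, iterating these relations proves the claim.
\end{proof}

\section{Regularity in the parameters}
Let $I\subset Q$ be any unit segment in direction $e_i$. We identify it with $(0,1)$ and write a prime for the derivative along it. In the smooth and additive cases let $\V$ be the space of all $u\in H^1(I)$ for which $u''$ is a finite measure, with
\begin{equation}
\|u\|_\V=\|u\|_{H^1}+|u''|(I).
\end{equation}
In the general case fix $\nu\in(1,3/2)$ and let $\V$ be the Hilbert space $H^\nu(I)$, with
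\begin{equation}
\|u\|_\V^2=\|u\|^2_{H^1}+\int_I\!\int_I\frac{|u'(r)-u'(\bar r)|^2}{|r-\bar r|^{2\nu-1}}\,dr\,d\bar r .
\end{equation}
We use the theorem of Bourdaud and Meyer \cite{bourdaud}: for $0<\nu<3/2$ there is a constant $C_\nu$ such that every real-valued $u\in H^\nu(\R)$ satisfies
\begin{equation}\label{eq:BM}
\big\|\,|u|\,\big\|_{H^\nu(\R)}\le C_\nu\|u\|_{H^\nu(\R)} .
\end{equation}
The corresponding fact for the first space is also known \cite{savare}, and we include its short proof.

\begin{lemma}\label{lem:super}
Let $x\in\V^d$. Along $I$, every pre-activation $u$ of $F(t,x(\theta),\theta)$, including the output, satisfies
\begin{equation}\label{eq:super}
\|u\|_\V\le C\big(1+\|x\|_\V+\|x\|_{H^1}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Multiplication by a weight is bounded on $\V$ by \eqref{eq:W1}. All pre-activations have $H^1$ norm at most $C(1+\|x\|_{H^1})$. By induction over the layers it suffices to prove $\|\varrho(u)\|_\V\le C(1+\|u\|_\V+\|u\|^2_{H^1})$ for a single activation $\varrho$.

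Consider the first space. The Jordan decomposition of $u''$ gives $u=\phi-\psi$ with convex functions $\phi,\psi$ whose Lipschitz constants are at most $C\|u\|_\V$. Then $u^+=\max\{\phi,\psi\}-\psi$ is a difference of the same kind. The second derivative of a convex function has mass at most twice its Lipschitz constant, which settles the ReLU. For smooth $\varrho$ use
\begin{equation*}
(\varrho(u))''=\varrho'(u)u''+\varrho''(u)|u'|^2\,dr .
\end{equation*}

For $H^\nu(I)$, the ReLU is covered by \eqref{eq:BM} after extending $u$ to $\R$. For smooth $\varrho$, the increment of $\varrho'(u)u'$ between $\bar r$ and $r$ is at most
\begin{equation*}
C|u'(r)-u'(\bar r)|+C|r-\bar r|^{1/2}\|u'\|_{L^2}|u'(\bar r)|.
\end{equation*}
The second term contributes at most $C\|u'\|_{L^2}^4$ to the double integral, since $2-2\nu>-1$.
\end{proof}

Note that \eqref{eq:super} is linear in the strong norm $\|x\|_\V$. This is what allows it to be iterated through arbitrarily many time steps.

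\begin{theorem}\label{thm:reg}
Let $\kappa=2$ in the general case and $\kappa=1$ in the other two. For all $t$ and $I$,
\begin{equation}\label{eq:reg}
\E\|X_t\|_\V^\kappa+\E\|X_t\|^4_{H^1(I)}\le C .
\end{equation}
The same bound holds for all iterates $X^\pi_{t_k}$.
\end{theorem}
\begin{proof}
Let $x_k$ and $f_k^j$ be the restrictions of $X^\pi_{t_k}$ and $F_j(t_k,X^\pi_{t_k})$ to $I$, and put $h_k=t_{k+1}-t_k$. By Lemma~\ref{lem:super} these functions belong to $\V^d$. By Lemma~\ref{lem:chain} we have $x_k'=J^\pi_{t_k}$ almost everywhere, so \eqref{eq:mom} gives
\begin{equation}\label{eq:four}
\E\int_I\big(|x_k|^4+|x_k'|^4\big)\,dr\le C .
\end{equation}

In the general case $\V$ is a Hilbert space. The Brownian increments are centered and independent of the past, so \eqref{eq:super} and \eqref{eq:four} yield
\begin{align*}
\E\|x_{k+1}\|_\V^2&=\E\|x_k+h_kf_k^0\|_\V^2+h_k\sum_{j\ge1}\E\|f_k^j\|_\V^2\\
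&\le(1+Ch_k)\E\|x_k\|_\V^2+Ch_k .
\end{align*}
Since $x_0$ is constant on $I$, this gives $\E\|x_k\|^2_\V\le C$.

In the other two cases the $F_j$ with $j\ge1$ are $C^2$ in $(x,\theta)$. Hence, as measures,
\begin{equation*}
(f_k^j)''=P_k^j\,x_k''+\rho_k^j\,dr ,
\end{equation*}
where $P^j_k=D_xF_j(t_k,x_k)$ is bounded and continuous, and $|\rho_k^j|\le C(1+|x_k|^2+|x_k'|^2)$. Put $M_k=\mathrm{Id}+\sum_{j\ge1}P_k^j\Delta_kW^j$. Then $x_k''=\mu_k+y_k\,dr$, where $\mu_0=0$, $y_0=0$ and
\begin{align*}
y_{k+1}&=M_ky_k+\sum_{j\ge1}\rho_k^j\Delta_kW^j,\\
\mu_{k+1}&=M_k\mu_k+h_k(f_k^0)''.
\end{align*}
Orthogonality of the increments and \eqref{eq:four} give
\begin{equation*}
\E\|y_{k+1}\|_{L^2}^2\le(1+Ch_k)\E\|y_k\|^2_{L^2}+Ch_k,
\end{equation*}
so $\E\|y_k\|^2_{L^2}\le C$. Given the past up to time $t_k$, the expectation of $|M_k(r)v|^2$ is at most $1+Ch_k$ for every $r$ and every unit vector $v$. The same bound therefore holds for $|M_k(r)v|$. We apply it to the polar decomposition of $\mu_k$, and use \eqref{eq:super} for $f^0_k$, to obtain
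\begin{equation*}
\E|\mu_{k+1}|(I)\le(1+Ch_k)\E|\mu_k|(I)+Ch_k .
\end{equation*}
Thus $\E\|x_k\|_\V\le C$.

Finally, take partitions that contain $t$ and whose mesh tends to zero. By \eqref{eq:strong}, along a subsequence $X^\pi_t\to X_t$ in $L^2(I)$ almost surely. The norms in \eqref{eq:reg} are lower semicontinuous under this convergence, and Fatou's lemma completes the proof.
\end{proof}

From now on, for a pre-activation $u$ we write $u_t=u(t,X_t)$ and $\dot u_t=\dot u(t,X_t;J_t)$. Its energy near the kink is measured by
\begin{equation}
\Lambda_u(\eps)=\int_0^T\1_{\{|u_t|\le\eps\}}|\dot u_t|^2\,dt .
\end{equation}
Let $\Gamma_\theta(\eps)=\sum_u\E\Lambda_u(\eps)$, summed over all ReLU neurons of $F_0,\dots,F_m$.

\begin{corollary}\label{cor:level}
Let $0<\beta<2/3$ in the general case and $\beta=1$ in the other two. Then
\begin{equation}
\int_Q\Gamma_\theta(\eps)\,d\theta\le C\eps^\beta,\qquad0<\eps\le2 .
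\end{equation}
\end{corollary}
\begin{proof}
For $u\in\V$ consider the truncation
\begin{equation*}
\bar u=(u+\eps)^+-(u-\eps)^+-\eps .
\end{equation*}
Then $|\bar u|\le\eps$. Since derivatives vanish almost everywhere on level sets, $\bar u'=\1_{\{|u|\le\eps\}}u'$ almost everywhere. In the first space, integration by parts gives
\begin{equation*}
\int_I|\bar u'|^2=\int_I\bar u'u'\le\eps\big(2\|u'\|_{L^\infty}+|u''|(I)\big)\le3\eps\|u\|_\V .
\end{equation*}
In $H^\nu(I)$, \eqref{eq:BM} gives $\|\bar u\|_\V\le C(1+\|u\|_\V)$. Interpolation between $L^2$ and $H^\nu$ yields
\begin{equation*}
\int_I|\bar u'|^2\le C\|\bar u\|_{L^2}^{2-2/\nu}\|\bar u\|_\V^{2/\nu}\le C\eps^{2-2/\nu}(1+\|u\|_\V^2),
\end{equation*}
and we choose $\nu$ with $2-2/\nu=\beta$.

Apply these bounds to $\theta\mapsto u_t$. Lemma~\ref{lem:super} and Theorem~\ref{thm:reg} give $\E\|u_t\|_\V^\kappa\le C$. Lemma~\ref{lem:chain} and Theorem~\ref{thm:der} give $\partial u_t=\dot u_t$ almost everywhere on $\Omega\times Q$. It remains to take expectations and to integrate over $t$ and the other coordinates of $\theta$.
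\end{proof}

\section{Regularity in time}
A neuron can also be misjudged because it switches within a step. We control the number of such steps by classical semimartingale estimates. Let $\mathcal S$ be the class of adapted c\`adl\`ag processes $u=u_0+M+A$, with a continuous martingale $M$ and a finite variation process $A$ both starting at zero, such that
\begin{equation*}
\big\||u_0|+\langle M\rangle_T^{1/2}+\operatorname{Var}_{[0,T]}A\big\|_q\le C
\end{equation*}
for every $q<\infty$, with constants as in Section~II. For $u\in\mathcal S$ and predictable $\phi$ with $|\phi|\le1$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:int}
\Big\|\sup_t\Big|\int_0^t\phi\,du\Big|\Big\|_q\le C .
\end{equation}

\begin{lemma}\label{lem:semi}
For every $\theta\in Q$, all pre-activations $u_t$, including the components of $F_j(t,X_t)$, belong to $\mathcal S$.
\end{lemma}
\begin{proof}
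The weights and the components of $X$ belong to $\mathcal S$. Let $u\in\mathcal S$. For a weight $\alpha$, the formula $d(\alpha u)=\alpha_-\,du+u\,d\alpha$ shows that $\alpha u\in\mathcal S$. For an activation $\varrho$ write
\begin{equation*}
\varrho(u_t)=\varrho(u_0)+\int_0^t\varrho'(u_{s-})\,du_s+R_t ,
\end{equation*}
where $\varrho'$ now denotes the left derivative. If $\varrho$ is smooth, It\^o's formula bounds the variation of $R$ by $C(\langle M\rangle_T+(\operatorname{Var}A)^2)$. If $\varrho=\ReLU$, then $R$ is nondecreasing by the Meyer--Tanaka formula \cite[Ch.~IV]{protter}. Its variation is $R_T$, whose moments are bounded by the display and \eqref{eq:int}. In both cases $\varrho(u)\in\mathcal S$, and the lemma follows layer by layer.
\end{proof}

Let $N_u(\eps)$ be the number of intervals $[t_k,t_{k+1})$ that contain a time $s$ with
\begin{equation*}
(u_{t_k}\le\tfrac\eps2\text{ and }u_s>\eps)\quad\text{or}\quad(u_{t_k}\ge-\tfrac\eps2\text{ and }u_s<-\eps).
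\end{equation*}

\begin{corollary}\label{cor:cross}
For every pre-activation $u$ and $0<\eps\le2$ we have $\|N_u(\eps)\|_q\le C/\eps$.
\end{corollary}
\begin{proof}
Intervals of the first kind contain disjoint upcrossings of $[2\eps/3,\eps]$. Let $U$ be the total number of such upcrossings. Doob's pathwise upcrossing inequality provides a predictable $\phi$ with values in $\{0,1\}$ such that
\begin{equation*}
\frac\eps3\,U\le\int_0^T\phi\,du+|u_T|+\eps .
\end{equation*}
Apply \eqref{eq:int}, and repeat the argument for $-u$.
\end{proof}

\begin{corollary}\label{cor:one}
In the additive case $\|\max_k|X^\pi_{t_k}-X_{t_k}|\|_q\le Ch$.
\end{corollary}
\begin{proof}
Put $y_s=F_0(s,X_s)$. Integration by parts gives
\begin{equation*}
\int_{t_k}^{t_{k+1}}(y_s-y_{t_k})\,ds=\int_{(t_k,t_{k+1}]}(t_{k+1}-s)\,dy_s .
\end{equation*}
By Lemma~\ref{lem:semi} and \eqref{eq:int}, the largest partial sum of these terms has $L^q$ norm at most $Ch$. The same holds for $\sup_t|\int_0^t(F_j(s)-F_j(\eta(s)))\,dW^j_s|$ with $j\ge1$, because $F_j$ is Lipschitz in time. The remaining part of $X_{t_k}-X^\pi_{t_k}$ is bounded by $C\int_0^{t_k}|X_{\eta(s)}-X^\pi_{\eta(s)}|\,ds$. The discrete Gronwall inequality gives the claim.
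\end{proof}

\section{Error estimates}
We can now prove the main result. Recall that $\gamma$ equals $1/2$, $1/4$ and $1/6$ in the additive, smooth and general case, respectively.

\begin{theorem}\label{thm:main}
For every $0<\gamma'<\gamma$ there is a measurable function $G\colon Q\to[0,\infty]$ with $\int_QG^2\,d\theta\le C$ such that
\begin{equation}\label{eq:main}
\big\|\max_k|J^\pi_{t_k}(\theta)-J_{t_k}(\theta)|\big\|_2\le G(\theta)\,|\pi|^{\gamma'}
\end{equation}
for every $\theta\in Q$ and every partition with $|\pi|\le1$.
\end{theorem}
\begin{proof}
Choose $0<\delta\le1/4$ with $2\gamma'\le2\gamma-3\delta$. Fix $\theta\in Q$ and $h\le1$, and let $\mathcal E$ be the square of the left side of \eqref{eq:main}. We will bound $\mathcal E$ by a quantity $K_h(\theta)$ that is the same for all partitions with $|\pi|\le h$.

\emph{Step 1: the error equation.} Write $\eta=\eta(s)$ and extend \eqref{eq:bp} to all times by
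\begin{equation*}
J^\pi_t=\sum_{j=0}^m\int_0^t\dot F_j(\eta,X^\pi_\eta;J^\pi_\eta)\,dW^j_s .
\end{equation*}
The $j$-th integrand of $J^\pi-J$ is the sum of
\begin{equation*}
R^j_s=\dot F_j(\eta,X^\pi_\eta;J_s)-\dot F_j(s,X_s;J_s)
\end{equation*}
and a term bounded by $C|J^\pi_\eta-J_\eta|+C|J_\eta-J_s|$. Doob's inequality, \eqref{eq:time} and Gronwall's inequality give
\begin{equation*}
\mathcal E\le Ch+C\,\E\Big(\int_0^T\!|R^0_s|\,ds\Big)^2+C\sum_{j\ge1}\E\int_0^T\!|R^j_s|^2ds .
\end{equation*}
Apply Lemma~\ref{lem:stab} to $R^j_s$, with
\begin{equation*}
D_s=|X_s-X^\pi_\eta|+(w(s)-w(\eta))(1+|X_s|).
\end{equation*}
By \eqref{eq:mom}, \eqref{eq:time}, \eqref{eq:strong} and \eqref{eq:w} we have $\E\int_0^TD_s^2\,\Xi^2\,ds\le Ch$. For a ReLU neuron let
\begin{equation*}
S_u=\{s\in[0,T): H(u(\eta,X^\pi_\eta))\ne H(u_s)\}
\end{equation*}
be the set of times at which the scheme misjudges it. Let $\mathcal U_0$ and $\mathcal U_1$ be the sets of ReLU neurons of the drift and of the diffusion. We obtain
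\begin{multline}\label{eq:red}
\mathcal E\le Ch+C\sum_{u\in\mathcal U_0}\E\Big(\int_{S_u}|\dot u_s|\,ds\Big)^2\\
+C\sum_{u\in\mathcal U_1}\E\int_{S_u}|\dot u_s|^2\,ds .
\end{multline}

\emph{Step 2: mistakes away from the kink are brief.} Let $a=1$ in the additive case and $a=1/2$ otherwise. Put $\eps_l=2^lh^{a-\delta}$, and let $l_*$ be the least $l\ge0$ with $\eps_l\ge1$. Then $\eps_{l_*}\le2$ and $l_*\le1+\log_2(1/h)$. Let $\mathcal G$ be the event that $\Xi\le h^{-\delta}$ and that, for all ReLU neurons and all $l\le l_*$,
\begin{equation*}
\max_k|u(t_k,X^\pi_{t_k})-u_{t_k}|\le\frac{\eps_0}2,\qquad N_u(\eps_l)\le\frac{h^{-\delta}}{\eps_l}.
\end{equation*}
By \eqref{eq:mom}, \eqref{eq:strong}, Corollaries~\ref{cor:cross} and~\ref{cor:one}, and Markov's inequality with $q=3/\delta$,
\begin{equation*}
\Prob(\mathcal G^c)\le C(1+l_*)h^3\le Ch^2 .
\end{equation*}
Since $|\dot u_s|\le C\Xi$, the Cauchy--Schwarz inequality shows that $\mathcal G^c$ contributes at most $Ch$ to \eqref{eq:red}.

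Suppose that $\mathcal G$ occurs, $s\in S_u$ and $u_s>\eps_l$. Then $H(u_s)=1$, so $u(\eta,X^\pi_\eta)\le0$ and hence $u_\eta\le\eps_l/2$. In the same way, $u_s<-\eps_l$ implies $u_\eta\ge-\eps_l/2$. In both situations $s$ lies in an interval counted by $N_u(\eps_l)$. On $\mathcal G$ we therefore have, for all $l\le l_*$,
\begin{equation}\label{eq:brief}
\big|\{s\in S_u:|u_s|>\eps_l\}\big|\le h^{1-\delta}/\eps_l .
\end{equation}

\emph{Step 3: the smooth and general cases.} By \eqref{eq:brief} with $l=0$, on $\mathcal G$,
\begin{equation*}
\int_{S_u}|\dot u_s|^2ds\le\Lambda_u(\eps_0)+Ch^{1/2-2\delta}.
\end{equation*}
Applying the Cauchy--Schwarz inequality to the drift terms in \eqref{eq:red}, we get
\begin{equation*}
\mathcal E\le K_h(\theta):=C\big(h^{1/2-2\delta}+\Gamma_\theta(h^{1/2-\delta})\big).
\end{equation*}
Use Corollary~\ref{cor:level} with $\beta=1$ in the smooth case and $\beta=2/3-\delta$ in the general case. This gives
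\begin{equation}\label{eq:K}
\int_QK_h(\theta)\,d\theta\le Ch^{2\gamma-2\delta}.
\end{equation}

\emph{Step 4: the additive case.} Here $\mathcal U_1$ is empty. Split $S_u$ into $l_*+2$ parts according to whether $|u_s|\le\eps_0$, or $\eps_l<|u_s|\le\eps_{l+1}$ for some $l<l_*$, or $|u_s|>\eps_{l_*}$. The Cauchy--Schwarz inequality and \eqref{eq:brief} give, on $\mathcal G$,
\begin{multline*}
\Big(\int_{S_u}|\dot u_s|\,ds\Big)^2\le(l_*+2)\Big(T\Lambda_u(\eps_0)\\
+\sum_{l<l_*}\frac{h^{1-\delta}}{\eps_l}\Lambda_u(\eps_{l+1})+Ch^{2-4\delta}\Big).
\end{multline*}
Since $\eps_0=h^{1-\delta}$ and $\delta\le1/4$, it follows that
\begin{equation*}
\mathcal E\le K_h(\theta):=C(l_*+2)h^{1-\delta}\Big(1+\sum_{l\le l_*}\frac{\Gamma_\theta(\eps_l)}{\eps_l}\Big).
\end{equation*}
By Corollary~\ref{cor:level}, $\int_QK_h\le C(l_*+2)^2h^{1-\delta}$. Hence \eqref{eq:K} holds in this case too.

\emph{Step 5: all step sizes at once.} Put
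\begin{equation*}
G^2=2\sum_{n\ge0}2^{2\gamma'n}K_{2^{-n}} .
\end{equation*}
By \eqref{eq:K}, $\int_QG^2\le C\sum_n2^{-\delta n}\le C$. Given $\pi$, choose $n$ with $2^{-n-1}<|\pi|\le2^{-n}$. Since $2\gamma'\le1$, we conclude that $\mathcal E\le K_{2^{-n}}\le G^2|\pi|^{2\gamma'}$.
\end{proof}

Note that a single null set $\{G=\infty\}$ serves for all partitions, and that it cannot be dispensed with, by \eqref{eq:counter}. The grid may thus be chosen depending on $\theta$, provided that it is held fixed during differentiation. For training we obtain the following bound on the bias.

\begin{corollary}\label{cor:bias}
Let $f\colon\R^d\to\R$ have a Lipschitz gradient and let $\mathcal L(\theta)=\E f(X_T(\theta))$. For almost every $\theta\in Q$, the function $\mathcal L$ is differentiable at $\theta$, and all partitions with $|\pi|\le1$ satisfy
\begin{equation}\label{eq:bias}
|\E g^\pi(\theta)-\partial\mathcal L(\theta)|\le C_f(1+G(\theta))|\pi|^{\gamma'},
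\end{equation}
where $C_f$ depends in addition on $f$.
\end{corollary}
\begin{proof}
By \eqref{eq:mom} and \eqref{eq:lip}, $\mathcal L$ is Lipschitz and hence differentiable almost everywhere. By Theorem~\ref{thm:der} and Taylor's formula, its difference quotients converge in $L^1(Q)$ to $\E g$, where $g=\langle\nabla f(X_T),J_T\rangle$. Moreover,
\begin{equation*}
|g^\pi-g|\le|\nabla f(X_T^\pi)||J^\pi_T-J_T|+C_f|J_T||X^\pi_T-X_T| .
\end{equation*}
Take expectations and use \eqref{eq:mom}, \eqref{eq:strong} and \eqref{eq:main}.
\end{proof}

\section{Optimality of the orders}
All three lower bounds come from one construction. The equation produces a pre-activation that oscillates in $\theta$, with an amplitude just below the error of the solver. The solver then switches the neuron off and loses its entire slope.

\begin{theorem}\label{thm:lower}
Let $T=3$, $Q=[0,1]^p$, and let $\pi$ be uniform with step $h=1/n$. In each of the three cases the following holds.
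\begin{enumerate}
\item There are an architecture with $p=1$, a deterministic initial value, a linear loss and constants $B,c>0$ such that, for every $n\ge4$, some weights satisfying \eqref{eq:W1} and \eqref{eq:W2} give
\begin{equation*}
|\E g^\pi(\theta)-\partial\mathcal L(\theta)|\ge ch^\gamma
\end{equation*}
for all but finitely many $\theta\in(0,1/2)$.
\item For every $\gamma''>\gamma$ there is an equation, not depending on $n$, for which
\begin{equation*}
h^{-2\gamma''}\int_Q\E|J^\pi_T-J_T|^2\,d\theta\to\infty\quad\text{as }n\to\infty.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
The state is $(V,Y,U,Z)$, with $Y_0=1/2$ and $U_0=Z_0=0$. The loss is $Z_3$. Switching between time intervals is done by piecewise constant output weights, and $c$ denotes positive constants independent of $n$.

\emph{The error of the solver.} In the additive case let $V\equiv1$. Otherwise let $V_0=0$ and
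\begin{equation*}
dV=dW^1,\qquad dY=V\,dW^1\qquad\text{on }[0,1).
\end{equation*}
In all cases $Y_1=V_1^2/2$. Continue with
\begin{equation*}
dY=-\ReLU(V-(t-1))\,dt\qquad\text{on }[1,2).
\end{equation*}
Then $Y_2\ge0$, with equality if $V_1\in[0,1]$. In the additive case the scheme gives $Y_2^\pi=-h/2$. In the other two cases $V^\pi_1=V_1$, and the left Riemann sum of a nonincreasing function is at least its integral. For $V_1\in[0,1]$ this gives
\begin{equation*}
Y^\pi_2\le\frac12\Big(1-\sum_{k<n}(\Delta_kW^1)^2\Big)\le\frac12(1-\chi),
\end{equation*}
where $\chi=\sum_{k<n}(\Delta_kW^1-V_1/n)^2$. The variable $n\chi$ is chi-squared with $n-1$ degrees of freedom and is independent of $V_1$. The probability of $\chi\ge1+2\sqrt h$ is positive for each $n$ and has a positive limit by the central limit theorem.

Put $e_h=h/2$ in the additive case and $e_h=\sqrt h$ otherwise. We have found an event $\mathcal A$, depending only on $W^1$, such that
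\begin{equation}\label{eq:event}
\Prob(\mathcal A)\ge c\qquad\text{and}\qquad Y^\pi_2\le-e_h\text{ on }\mathcal A .
\end{equation}

\emph{Proof of 1).} Let $\lambda$ be the largest multiple of $h$ not exceeding $h^b/2$, where $b=1/2$, $1/4$, $1/3$ in the additive, smooth and general case. Then $\lambda\ge h^b/4$. The tent function
\begin{equation*}
\tau(r)=r^+-2(r-\lambda/2)^++(r-\lambda)^+
\end{equation*}
is supported on $[0,\lambda]$, where it has slope $\pm1$ and height $\lambda/2$. Let
\begin{align*}
dU&=\tau(\theta-\lambda\lfloor t/\lambda\rfloor)\,d\tilde W&&\text{on }[0,1),\\
dZ&=\ReLU(Y+\ReLU(U))\,dt&&\text{on }[2,3],
\end{align*}
where $\tilde W=W^2$ in the general case and $\tilde W_t=t$ otherwise. The staircase $\lambda\lfloor t/\lambda\rfloor$ is bounded and monotone, so \eqref{eq:W1} and \eqref{eq:W2} hold with $B$ independent of $n$.

Suppose that $\theta\in(0,1/2)$ is not a multiple of $\lambda/2$, and put $j=\lfloor\theta/\lambda\rfloor$. Then $(j+1)\lambda<1$. The scheme computes $U$ exactly, and
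\begin{equation*}
U_1=\tau(\theta-j\lambda)\,\zeta,\qquad\zeta=\tilde W_{(j+1)\lambda}-\tilde W_{j\lambda}.
\end{equation*}
Since $Y_2\ge0$, we have $Z_3=Y_2+\tau(\theta-j\lambda)\zeta^+$. Backpropagation returns $g^\pi=H(Y^\pi_2+U_1^+)\,\tau'(\theta-j\lambda)\,\zeta^+$. Consequently
\begin{equation*}
|\E g^\pi-\partial\mathcal L|=\E\big[\zeta^+\big(1-H(Y_2^\pi+U_1^+)\big)\big].
\end{equation*}
The integrand is nonnegative. If $\zeta=\lambda$, then $U_1\le\lambda^2/2<e_h$, so by \eqref{eq:event} the expectation is at least $c\lambda$. In the general case, the event $\sqrt\lambda/2\le\zeta\le\sqrt\lambda$ has a fixed positive probability and is independent of $\mathcal A$. On it $U_1\le\lambda^{3/2}/2<e_h$, so the expectation is at least $c\sqrt\lambda$. In each case this is at least $ch^\gamma$.

\emph{Proof of 2).} In the additive and smooth cases omit $U$ and let $dZ=\ReLU(Y+\theta)\,dt$ on $[2,3]$. For $0<\theta<e_h$, the $Z$-component of $J_3$ equals $1$, while that of $J^\pi_3$ vanishes on $\mathcal A$. The integral is thus at least $ce_h\ge ch^{2\gamma}$.

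In the general case take $p=2$ and $i=1$. Keep the equation for $Z$ from part 1), set $\lambda=\theta_2^k$ for a fixed integer $k\ge1$, and let
\begin{equation*}
dU=\tau(\theta_1-t)\,dW^2\qquad\text{on }[0,1).
\end{equation*}
Consider the parameters with $\theta_1\in(1/2,1)$ and $h^{1/3}/4\le\lambda\le h^{1/3}/2$. They form a set of measure $c_kh^{1/(3k)}$ with $c_k>0$, and they satisfy $h\le\lambda$ for large $n$.

Let $\dot U_1=\int_0^1\tau'(\theta_1-t)\,dW^2_t$ be the $U$-component of $J_1$. The pair $(U_1,\dot U_1)$ is centered Gaussian. Its components are independent because $\int\tau\tau'=0$, and $\dot U_1$ has variance $\lambda$. Hence
\begin{equation*}
\Prob\big(U_1>0,\ |\dot U_1|\ge\sqrt\lambda\big)\ge1/8 .
\end{equation*}
The variable $U_1^\pi$ is centered with variance at most $(\lambda+h)\lambda^2/4\le h/16$, so $\Prob(U_1^\pi\ge\sqrt h)\le1/16$. These events are independent of $\mathcal A$. With probability at least $c$, the $Z$-component of $J_3$ therefore has modulus at least $\sqrt\lambda$, while that of $J_3^\pi$ vanishes. The integral is at least $c\,c_kh^{1/3+1/(3k)}$, and it remains to choose $k$ with $1/3+1/(3k)<2\gamma''$.
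\end{proof}

Part 1) shows that no exponent above $\gamma$ is possible in \eqref{eq:bias} with constants of the stated form. Part 2) shows that Theorem~\ref{thm:main} fails above $\gamma$ even if the $L^2$ norm of $G$ may depend on the equation in an arbitrary way.

\section{Relation to the adjoint method}
For ODEs, the continuous adjoint method \cite{chen} differentiates before discretizing. Write $\dot F_0(t,X_t;v)=P_tv+r_t$. The method solves $y_t'=-P_t^\top y_t$ with $y_T=\nabla f(X_T)$ and returns $\int_0^T\langle y_t,r_t\rangle\,dt$. By \eqref{eq:sens} we have $\frac{d}{dt}\langle y_t,J_t\rangle=\langle y_t,r_t\rangle$, so this integral equals $\langle\nabla f(X_T),J_T\rangle$. Theorem~\ref{thm:main} thus shows that, for almost every parameter, backpropagation through the Euler scheme converges to the exact adjoint gradient with every order below $1/2$.

Our orders are worst-case orders over each class of equations. We have not decided whether the endpoint $\gamma'=\gamma$ is attained, and we have not tracked the dependence of the constants on the dimensions. The examples of Section~VII use frozen weights and degenerate or no noise. Faster convergence may hold for uniformly elliptic equations, for networks in which every weight varies independently, or for solvers of higher order.

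\end{document}
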